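# One Negative Eigenvalue: Exact Learning-rate Limits for Large-batch Decentralized Momentum SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch training relies on large learning rates. Yuan et al. traced the large-batch degradation of decentralized momentum SGD (DmSGD) to a bias caused by inconsistent data, and proposed DecentLaM to reduce it. Their convergence theory assumes a positive-definite weight matrix, but the usual weights on rings, tori and hypercubes have a smallest eigenvalue $-a<0$. We ask what this eigenvalue does to the usable learning rate.

We answer the question exactly for heterogeneous quadratic losses. With momentum $\beta$ and smoothness $L$, DmSGD is stable on every such problem if and only if its learning rate satisfies $\gamma L<\min\{2(1+\beta),(1-\beta)(1+1/a)\}$. It therefore cannot accelerate, even on identical data. On vertex-transitive networks, the limit of DecentLaM is $\min\{2(1+\beta),\,1+(1-\beta)^2(1-\beta/4)/a\}$. On these networks we also find the best rate of all time-invariant linear adapt-then-combine methods, with any number of buffers. It is Polyak's rate with the condition number $\kappa$ replaced by $\kappa+a(\kappa-1)$. DecentLaM attains it once its two uses of $\gamma$ are tuned separately.

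## 1 Introduction

A larger batch shortens training when the learning rate can grow with it [8], and stability limits this growth. Near a minimizer with largest curvature $L$, Parallel momentum SGD (PmSGD) is stable when $\gamma L<2(1+\beta)$. Without momentum, decentralization leaves this range intact: decentralized SGD (DSGD) in its adapt-then-combine (ATC) form is stable for $\gamma L<2$ on every network [16].

Yuan et al. [1] observed that DmSGD matches PmSGD with small batches and falls behind with large ones. They showed that momentum amplifies a bias proportional to the data inconsistency $b^2$, and designed DecentLaM to remove the amplification. Their derivation uses $W^{1/2}$, so it needs a positive-definite weight matrix $W$. They regard this as a simplification of the analysis, and their experiments use Metropolis weights. On their 8-node ring, these weights have the eigenvalue $-1/3$.

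This raises two questions:

- How large a learning rate can DmSGD and DecentLaM use when $W^{1/2}$ does not exist?
- Could another way of combining momentum with partial averaging do better?

| | Ring ($a=1/3$) | Torus ($a=3/5$) | 64-node hypercube ($a=5/7$) |
|---|---|---|---|
| PmSGD | 3.80 | 3.80 | 3.80 |
| DmSGD | 0.40 | 0.27 | 0.24 |
| DecentLaM | 1.02 | 1.01 | 1.01 |
| Two-rate DecentLaM | ≥ 2.85 | ≥ 2.37 | ≥ 2.21 |
| Any ATC method | ≤ 3.00 | ≤ 2.50 | ≤ 2.34 |

*Table 1: Limits on $\gamma L$ for $\beta=0.9$, uniform neighborhood weights and even side lengths.*

Our contributions are:

- We find the exact learning-rate limit of DmSGD on every symmetric network. It vanishes as $\beta\to1$ whenever $a>0$, even when $b=0$.
- We find the exact limit of DecentLaM on vertex-transitive networks, and two-sided bounds on all others. It stays above $1$ for every $\beta$.
- We determine the optimal rate of all ATC methods and attain it with a two-rate DecentLaM. We also show that, within a family containing both algorithms, full acceleration forces DecentLaM's treatment of the previous iterate.

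Secs. 2 and 3 give the background. Secs. 4 and 5 treat DmSGD and DecentLaM, and Sec. 6 treats optimality and non-quadratic losses.

## 2 Related Works

**Learning rates without momentum.** Decentralized gradient descent has the sufficient condition $\gamma L<1+\lambda_n(W)$ [21]. The ATC form removes this dependence on the network [16, 11]. D$^2$ needs $\lambda_n(W)>-1/3$ [14]. Our results show that momentum brings a dependence on $\lambda_n(W)$ back into the ATC form.

**Decentralized momentum.** The guarantees we know for DmSGD [3] and its relatives [20, 12, 1, 10, 9] are sufficient conditions that shrink with the spectral gap $1-\rho$. The theorems of [1] need $W\succ0$ and $\beta<(1-\rho)/4$. The acceleration in DSMT [10] uses $W\succeq0$. EDM [9] assumes $W\succ0$ and, in our normalization, $\gamma L\le(1-\beta)\min\{1-\sqrt\rho,1-\beta\}/4$. These are global results for wider function classes, and they do not locate the onset of instability. An exact instability threshold for heavy-ball gossip on a periodically changing network appears in [5]. Our networks are fixed.

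**Optimal rates through complex analysis.** Polyak's rate [13] is optimal among time-invariant linear methods on quadratics. Ugrinovskii et al. [17] prove this through Tannenbaum's gain-margin theory [15], and Zhang et al. [22] apply that theory to distributed optimization. We borrow their idea that stability forces a transfer function to omit a slit. The new step is a further omitted slit that couples two eigenvalues of $W$. Eigenvalues of products of Hermitian matrices, which arise in Sec. 5, were studied by Wielandt [19].

## 3 Decentralized Momentum SGD

**Problem and notation.** The $n$ nodes minimize $f=\frac1n\sum_i f_i$. The rows of $\mathbf x\in\mathbb R^{n\times d}$ are the local models, and $F(\mathbf x)=\sum_i f_i(x_i)$. The data inconsistency is $b^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. We take $\gamma>0$ and $\beta\in[0,1)$, and write
$$\delta=1-\beta,\qquad a=\max\{0,-\lambda_n(W)\},$$
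with the convention $1/0=\infty$.

**Algorithms.** With full-batch gradients, the two methods are [1, App. B]
$$\text{DmSGD:}\quad \mathbf x^{k+1}=W\big(\mathbf x^k-\gamma\nabla F(\mathbf x^k)\big)+\beta(\mathbf x^k-W\mathbf x^{k-1}),\tag{1}$$
$$\text{DecentLaM:}\quad \mathbf x^{k+1}=W\big(\mathbf x^k-\gamma\nabla F(\mathbf x^k)\big)+\beta(\mathbf x^k-\mathbf x^{k-1}).\tag{2}$$

**Assumptions.**

**A.1** The network is connected. $W$ is symmetric and entrywise nonnegative, $W\mathbb 1=\mathbb 1$, and $w_{\min}:=\min_i w_{ii}>0$. In particular $a<1$.

**A.2** We have $a>0$, and there are real unit vectors $v_1,\dots,v_n$ with $\sum_j w_{ij}v_j=-av_i$ for all $i$.

A.1 holds throughout, and A.2 only where stated. When $a>0$, A.2 holds for every vertex-transitive $W$, because the rows of an orthonormal basis of the bottom eigenspace then have equal norms. It also holds for regular bipartite graphs with uniform weights, with $v_i=\pm1$.

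**Rate and learning-rate limit.** For $0<\mu<L$, let $\mathcal Q(\mu,L)$ be the class of quadratic problems, in any dimension, whose local Hessians satisfy $\mu I\preceq H_i\preceq LI$. Put $\kappa=L/\mu$.

A method is *stable* on an instance if its iteration matrix has spectral radius below $1$. Its *rate* $r$ is the supremum of that radius over $\mathcal Q(\mu,L)$. Its *limit* $\Gamma$ is the supremum of the values $\gamma L$ at which it is stable for all $0\prec H_i\preceq LI$.

These quantities concern convergence to the method's own fixed point and do not depend on $b$. They also govern $\mathbb E\mathbf x^k$ at every batch size, since unbiased noise does not change its recursion.

## 4 A Negative Eigenvalue Severely Limits DmSGD

**DmSGD's limit: intuition.** On the range of $W$, define
$$\Phi_\eta(\mathbf x)=F(\mathbf x)+\frac1{2\eta}\langle\mathbf x,(W^\dagger-I)\mathbf x\rangle .$$
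A DSGD step of size $\eta$ is $\mathbf x-\eta W\nabla\Phi_\eta(\mathbf x)$. For $W\succ0$ this is the descent interpretation of [1]. In general, the step descends along the positive eigenspaces of $W$ and *ascends* along the negative ones. On the latter, $\Phi_\eta$ is strongly concave as long as $\eta L<1+1/a$.

DSGD stays inside this range, because it needs $\eta L<2$ anyway. The fixed points of DmSGD, however, are those of DSGD with $\eta=\gamma/(1-\beta)$. Momentum can therefore carry the ascent past the point where it has a maximum.

**DmSGD's limit: magnitude.** Heterogeneous curvature creates no further obstruction.

**Theorem 1.** *DmSGD is stable for all $0\prec H_i\preceq LI$ if and only if*
$$\gamma L<\Gamma_{\rm DmSGD}=\min\Big\{2(1+\beta),\ (1-\beta)\Big(1+\frac1a\Big)\Big\}.\tag{3}$$
*If (3) fails, DmSGD is not stable even for the identical losses $f_i(x)=Lx^2/2$.* (Proof is in Appendix B.)

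**Corollary 1.** *Let $a>0$ and $c=1+1/a$. For all $\gamma$ and $\beta$, DmSGD has rate $r>(\kappa-c)/(\kappa+c)$. This already holds for identical two-dimensional losses.* (Proof is in Appendix B.)

DSGD attains $(\kappa-1)/(\kappa+1)$. On an even ring, tuned momentum thus gains at most a factor of about $4$, while it gains a factor $\sqrt\kappa$ for PmSGD.

**Remark 1.** The inconsistency bias has a pole at the second value in (3). Take $f_i(x)=Lx^2/2+b_ix$, where $(b_i)$ is an eigenvector of $W$ for $-a$. The fixed point of (1) satisfies
$$\frac1n\sum_i|x_i-x^\star|^2=\frac{a^2\gamma^2b^2}{\big((1-\beta)(1+a)-a\gamma L\big)^2}.$$
The factor $(1-\beta)^{-2}$ found in [1] describes this expression for small $\gamma$.

**Remark 2.** In experiments with centralized momentum, learning rate times sharpness settles near $2(1+\beta)$ for full batches [4]. Its mini-batch counterpart settles near $2(1-\beta)$ for small batches [2]. The limit (3) lies between these values. This suggests a second mechanism for a gap that appears only at large batch sizes, one that needs no data inconsistency. We have not tested this interpretation.

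## 5 Improving the Limit: DecentLaM

**DecentLaM's limit.** Let $H$ be the operator that applies $H_i$ to row $i$. The dynamics of (2) are determined by the eigenvalues of $W(I-\gamma H)$. For $\gamma L\le1$ the second factor is positive semidefinite, so these eigenvalues are real. Beyond that point they can leave the real axis, and momentum close to $1$ tolerates only a small imaginary part.

**Theorem 2.** *Let $\theta=(1-\beta)^2(1-\beta/4)$. Then*
$$\min\Big\{2(1+\beta),\,1+\frac\theta a\Big\}\le\Gamma_{\rm DecentLaM}\le\min\Big\{2(1+\beta),\,1+\frac{\theta}{a\,w_{\min}}\Big\}.\tag{4}$$
*Under A.2, the first inequality is an equality.* (Proof is in Appendix C.)

On every network with $a>0$, the limits of PmSGD, DecentLaM and DmSGD therefore tend to $4$, $1$ and $0$ as $\beta\to1$. For fixed $\beta$, the term $1+\theta/a$ exceeds $\delta(1+1/a)$ exactly when $a>\delta(1+\delta/4)$.

**Two-rate DecentLaM.** DecentLaM uses $\gamma$ both to form its search direction and to move the model. Separating an inner and an outer rate, as SlowMo [18] does, gives
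$$\mathbf m^{k+1}=\beta\mathbf m^k+L\Big[\mathbf x^k-W\big(\mathbf x^k-\tfrac1L\nabla F(\mathbf x^k)\big)\Big],\qquad \mathbf x^{k+1}=\mathbf x^k-\gamma\mathbf m^{k+1}.\tag{5}$$
This uses one buffer and one partial average per iteration. Its fixed point is that of DSGD with step $1/L$, whatever $\gamma$ and $\beta$ are. Define
$$\kappa_a=\kappa+a(\kappa-1),\qquad r_a=\frac{\sqrt{\kappa_a}-1}{\sqrt{\kappa_a}+1}.$$

**Proposition 1.** *On every network:*

1. *DecentLaM with $\gamma=1/L$ and $\beta=(1-\kappa^{-1/2})^2$ has rate $1-\kappa^{-1/2}$.*
2. *Method (5) is stable whenever $\gamma L<2(1+\beta)/(1+a)$.*
3. *Method (5) with $\gamma=(1-r_a)^2/\mu$ and $\beta=r_a^2$ has rate $r_a$.*

(Proof is in Appendix C.)

## 6 Optimality Analysis of DecentLaM

### 6.1 Quadratic scenario

An *ATC method* is a recursion of the form
$$\mathbf x^k=\mathbf x^k_{\rm free}-\gamma\sum_{j=1}^kG_j(W)\nabla F(\mathbf x^{k-j}),\qquad G_1(W)=W,\tag{6}$$
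where the $G_j$ are real polynomials and $\mathbf x^k_{\rm free}$ does not depend on the gradients. We impose two conditions on $G(z,\lambda)=\sum_{j\ge1}G_j(\lambda)z^{-j}$:

- It is rational in $z$, as it is for any method with finitely many buffers.
- $G(z,1)$ has a pole at $z=1$, so that a constant common gradient keeps moving the average model.

The coefficients may depend on $W$, $\mu$ and $L$. Older information may be averaged any number of times. The class contains DSGD, (1), (2), (5), DA-DmSGD [20], QG-DmSGD [12], D$^2$ [14] and EDM [9].

The response of (6) to a gradient error has transfer function $-\gamma T(z)$, where
$$T(z)=\big(I+\gamma G(z,W)H\big)^{-1}G(z,W).$$
For a general ATC method, we measure rate and stability by the largest modulus of a pole of $T$. Every such pole is an eigenvalue of the iteration matrix. This convention therefore only strengthens a lower bound, and it ignores conserved quantities such as that of D$^2$.

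**Theorem 3.** *Under A.2, every ATC method has rate*
$$\boxed{\,r\ \ge\ \frac{\sqrt{\kappa+a(\kappa-1)}-1}{\sqrt{\kappa+a(\kappa-1)}+1}\,}$$
*on $\mathcal Q(\mu,L)$, and two-rate DecentLaM attains equality. Every ATC method also has $\Gamma\le4/(1+a)$, a value that (5) approaches as $\beta\to1$.* (Proof is in Appendix D.)

**Remark 3.** Heterogeneous curvature is essential here. With identical Hessians, the iteration matrix of DA-DmSGD is the Kronecker product of $W$ with the heavy-ball matrix, so it attains Polyak's rate. No argument that treats the eigenvalues of $W$ one at a time can give Theorem 3.

To see which feature of DecentLaM matters, consider the family
$$\mathbf x^{k+1}=W\big(\mathbf x^k-\gamma\nabla F(\mathbf x^k)\big)+\beta(\mathbf x^k-\mathbf x^{k-1})-(I-W)(p\,\mathbf x^k-q\,\mathbf x^{k-1}).\tag{7}$$
DmSGD is $(p,q)=(0,\beta)$, and averaging the whole heavy-ball step is $(\beta,\beta)$. Both versions of DecentLaM have $q=0$: they never average $\mathbf x^{k-1}$.

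**Proposition 2.** *Assume A.2, $|p|\le3$ and $|q|\le1$. If (7) has rate $r<1$, then*
$$a\,|q|\,(\kappa-1)^2(1-r)^3\le3600 .$$
(Proof is in Appendix D.)

For fixed $a$, any $q$ bounded away from $0$ gives $1/(1-r)=\Omega(\kappa^{2/3})$. The order $\sqrt\kappa$ requires $q=O(\kappa^{-1/2})$.

### 6.2 Strongly-convex scenario

Suppose the $f_i$ are $C^2$ with $\mu I\preceq\nabla^2f_i\preceq LI$. The Jacobian at a fixed point $\mathbf x^\circ$ is the iteration matrix for $H_i=\nabla^2f_i(x_i^\circ)$. The results above therefore also describe worst-case *local* convergence on this larger class.

Global acceleration fails for heavy ball even on one node [7]. For DmSGD, however, the network-independent part of (3) does hold globally.

**Theorem 4.** *Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, with conditionally unbiased stochastic gradients of variance at most $\sigma^2$. If $\gamma L<2(1-\beta)$, then (1) has a unique fixed point $\mathbf x^\circ$, and stochastic DmSGD satisfies*
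$$\frac1{nK}\sum_{k=1}^K\mathbb E\|\mathbf x^k-\mathbf x^\circ\|^2\le\frac{1}{\mu(2\delta-\gamma L)}\Big(\frac{\mathbb EV_1}{n\gamma K}+\gamma\sigma^2\Big),$$
*where $V_1$ is the initial energy defined in Appendix E. If $\sigma=0$, then $\mathbf x^k\to\mathbf x^\circ$. No constant larger than $2$ ensures convergence on all networks.* (Proof is in Appendix E.)

### 6.3 Comparison with existing methods

| Method | Best $1/(1-r)$ |
|---|---|
| DmSGD | $\Theta(\kappa)$ |
| Family (7) with fixed $q\ne0$ | $\Omega(\kappa^{2/3})$ |
| DecentLaM | at most $\sqrt\kappa$ |
| Two-rate DecentLaM | $(\sqrt{\kappa_a}+1)/2$ |
| Single-node lower bound [17] | $(\sqrt\kappa+1)/2$ |
| Lower bound for all ATC methods | $(\sqrt{\kappa_a}+1)/2$ |

*Table 2: Rates on $\mathcal Q(\mu,L)$ for a fixed network satisfying A.2.*

None of these quantities depends on the spectral gap. They depend on the other end of the spectrum, which the user can control. Replacing $W$ by $(W+aI)/(1+a)$ restores the full range $2(1+\beta)$ for both (1) and (2), by Theorems 1 and 2. The cost is that $1-\lambda_2(W)$ is divided by $1+a$. When $2(1+\beta)>4/(1+a)$, Theorem 3 shows that no ATC method can restore this range with the original weights.

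## 7 Conclusion

A negative eigenvalue of $W$ reduces the learning-rate range of DmSGD to order $1-\beta$ and removes its acceleration, even on identical data. DecentLaM keeps a range of order one, and with two rates it is exactly optimal among ATC methods under A.2. Apart from Theorem 4, these results concern quadratics and local convergence. The exact constants in Theorems 2 and 3 for networks that violate A.2 remain open.

## Appendix A. Preliminary

**Notation.** Put $\ell=\gamma L$ and $\ell_0=\gamma\mu$. We use the Hermitian Frobenius inner product on $\mathbb C^{n\times d}$.

**Weight matrix.** We have $(I-W)(aI+W)\succeq0$. Hence, if $\mathbf u=W\mathbf y$, then $\langle\mathbf u,\mathbf y\rangle$ is real and
$$0\le\langle\mathbf y-\mathbf u,\,a\mathbf y+\mathbf u\rangle=a\|\mathbf y\|^2+(1-a)\langle\mathbf u,\mathbf y\rangle-\|\mathbf u\|^2.\tag{8}$$

**Complex Hessians.** Counterexamples may use Hermitian matrices $H_i=A_i+\mathrm iB_i$. Indeed, the real symmetric matrix $\begin{pmatrix}A_i&-B_i\\B_i&A_i\end{pmatrix}$ is unitarily similar to $H_i\oplus\overline{H_i}$, by a similarity independent of $i$. The resulting real instance in dimension $2d$ obeys the same curvature bounds and inherits every eigenvalue and pole of the complex one.

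**Consensus direction.** Suppose all $H_i$ are equal and have the eigenvalue $\mu$. The iteration matrix of (7) then has as eigenvalues the roots $z_1,z_2$ of $z^2-(1+\beta-\ell_0)z+\beta$. They satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=\ell_0$. If $|z_1|,|z_2|\le r<1$, it follows that
$$\delta\ge1-r^2,\qquad \frac\delta{\ell_0}=\frac12\sum_{j=1}^2\frac{1+z_j}{1-z_j}\le\frac{1+r}{1-r}.\tag{9}$$

## Appendix B. Learning-rate Limit of DmSGD

### B.1 Proof of Theorem 1

**Identical losses.** For $H_i=LI$, each eigenvalue $\lambda$ of $W$ contributes the polynomial
$$P_\lambda(z)=z^2-(\beta+\lambda-\lambda\ell)z+\lambda\beta.$$
Since $|\lambda\beta|<1$, both roots lie in the open unit disc exactly when
$$P_\lambda(1)=(1-\lambda)\delta+\lambda\ell>0\quad\text{and}\quad P_\lambda(-1)=(1+\lambda)(1+\beta)-\lambda\ell>0 .$$
The first condition can fail only for $\lambda<0$, and fails first at $\lambda=-a$. The second can fail only for $\lambda>0$, and fails first at $\lambda=1$. This instance is therefore stable if and only if (3) holds.

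**General Hessians.** Assume (3), so that $\ell<2(1+\beta)$ and $a\ell<\delta(1+a)$. The admissible tuples $(H_i)$ form a convex set that contains the stable instance above. The spectral radius is continuous, so it suffices to exclude eigenvalues with $|z|=1$.

Suppose $\mathbf x^k=z^k\mathbf x$ solves the linear part of (1), with $|z|=1$ and $\|\mathbf x\|=1$. Put $R=z-\beta$, $\mathbf g=\gamma H\mathbf x$ and $h=\langle\mathbf x,\mathbf g\rangle>0$. Then $\|\mathbf g\|^2\le\ell h$, and
$$R\mathbf x=W\mathbf y,\qquad\text{where }\ \mathbf y=R\bar z\,\mathbf x-\mathbf g .$$

*Case $z=-1$.* Here $\|W\mathbf y\|\le\|\mathbf y\|$ gives $2(1+\beta)h\le\|\mathbf g\|^2\le\ell h$, a contradiction.

*Case $z=1$.* Here (8) gives $\delta(1+a)h\le a\|\mathbf g\|^2\le a\ell h$, a contradiction.

*Case $z\notin\mathbb R$.* The number $\langle R\mathbf x,\mathbf y\rangle=|R|^2\bar z-h(\bar z-\beta)$ is real. This forces $h=|R|^2\ge\delta^2$.

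Write $\mathbf g=h\mathbf x+\mathbf e$, so that $\mathbf e\perp\mathbf x$ and $\|\mathbf e\|^2\le h(\ell-h)$. Since $R\bar z-|R|^2=\beta R$, we have $\mathbf y=\beta R\mathbf x-\mathbf e$. Now (8) gives
$$\delta(1+a\beta)h\le a\|\mathbf e\|^2\le ah(\ell-h).$$
Hence $a\ell\ge\delta(1+a\beta)+a\delta^2=\delta(1+a)$, a contradiction. ∎

### B.2 Proof of Corollary 1

Take $H_i=\mathrm{diag}(\mu,L)$, and let $r$ be the spectral radius. We may assume $r<1$. Then B.1 gives $\ell<c\delta$, and (9) gives $\kappa/c<\delta/\ell_0\le(1+r)/(1-r)$. Rearranging proves the claim. ∎

## Appendix C. Learning-rate Limit of DecentLaM

### C.1 Proof of Theorem 2

Let $S=I-\gamma H$. The eigenvalues of (2) are the roots of $z^2-(\beta+\nu)z+\beta$, where $\nu$ ranges over the spectrum of $WS$. The map $z\mapsto z+\beta/z-\beta$ sends $\{|z|\ge1\}$ onto the complement of the open ellipse $\mathcal E$ with boundary
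$$(1+\beta)\cos\omega-\beta+\mathrm i\,\delta\sin\omega .$$
Stability is therefore equivalent to $\operatorname{spec}(WS)\subset\mathcal E$.

The real points of $\mathcal E$ form the interval $(-1-2\beta,1)$. A boundary point has squared modulus
$$4\beta\cos^2\omega-2\beta(1+\beta)\cos\omega+\beta^2+\delta^2 .$$
Its minimum is $\theta$, attained at $\cos\omega=(1+\beta)/4$.

**Lower bound.** Put $s=\max\{\ell-1,0\}$, and assume $s<1+2\beta$ and $as<\theta$. In particular $as<1$. Let $WS\mathbf x=\nu\mathbf x$ with $\|\mathbf x\|=1$, and put $\mathbf y=S\mathbf x$ and $h=\langle\mathbf x,\mathbf y\rangle\in[-s,1)$.

From $(I-S)(sI+S)\succeq0$ we get $\|\mathbf y\|^2\le(1-s)h+s$. By (8), $\nu h$ is real and
$$|\nu|^2\le(1-a)\nu h+a(1-s)h+as.\tag{10}$$

If $\nu$ is not real, then $h=0$. Thus $|\nu|^2\le as<\theta$, and $\nu\in\mathcal E$.

If $\nu$ is real, the right side of (10) is affine in $h$, so (10) also holds at $h=1$ or at $h=-s$. These two cases read
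$$(\nu-1)(\nu+a)\le0\qquad\text{and}\qquad(\nu+s)(\nu-as)\le0 .$$
Hence $-1-2\beta<\nu\le1$. For $\nu=1$, (10) would give $(1-as)(1-h)\le0$, which is false. So $\nu\in\mathcal E$.

**Upper bound.** The instance $H_i=LI$ gives $\Gamma\le2(1+\beta)$. Now let $a>0$. Suppose that $a'>0$, and that a real $\mathbf y\ne0$ and $\mathbf u=W\mathbf y$ satisfy
$$u_i\perp y_i,\qquad\|u_i\|^2\ge a'\|y_i\|^2\qquad\text{for all }i.\tag{11}$$
We claim that $\Gamma\le1+\theta/a'$.

Let $s=\ell-1>\theta/a'$. Choose $\nu$ outside the closure of $\mathcal E$ with $|\nu|^2\le a's$, and put $\mathbf x=\mathbf u/\nu\neq0$. If $y_i=0$, set $S_i=0$. Otherwise $x_i\ne0$, and $t_i=\|y_i\|/\|x_i\|$ satisfies $t_i^2\le s$. In the orthonormal pair $(x_i/\|x_i\|,\,y_i/\|y_i\|)$, set
$$S_i=\begin{pmatrix}0&t_i\\t_i&1-t_i^2\end{pmatrix},$$
and let $S_i$ vanish on the orthogonal complement.

This block has eigenvalues $1$ and $-t_i^2$, so $H_i=(I-S_i)/\gamma$ satisfies $0\preceq H_i\preceq LI$. Also $S_ix_i=y_i$, so $WS\mathbf x=\nu\mathbf x$. Recursion (2) therefore has an eigenvalue of modulus greater than $1$. This remains true after replacing $H_i$ by $(1-\epsilon)H_i+\epsilon LI\succ0$ for small $\epsilon>0$, which proves the claim.

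It remains to construct $\mathbf y$.

*Under A.2,* take $y_i=(\sqrt a,\,v_i)$. Then $u_i=(\sqrt a,\,-av_i)$, and (11) holds with $a'=a$.

*In general,* let $\xi\in\mathbb R^n$ be an eigenvector of $W$ for $-a$. Take
$$y_i=\xi_i\big(1,\ \sqrt{a/w_{ii}}\;e_i\big)\in\mathbb R^{1+n},$$
where $e_i$ is the $i$-th coordinate vector. In the two coordinates that support $y_i$, the vector $u_i$ equals $\xi_i(-a,\sqrt{aw_{ii}})$. Hence $u_i\perp y_i$, and
$$\|u_i\|^2\ge\xi_i^2(a^2+aw_{ii})=aw_{ii}\|y_i\|^2.$$
So (11) holds with $a'=aw_{\min}$. ∎

### C.2 Proof of Proposition 1

Let $S=I-H/L$, so that $0\preceq S\preceq(1-1/\kappa)I$. The matrix $WS$ has the same eigenvalues as $S^{1/2}WS^{1/2}$, which lies between $-aS$ and $S$. The eigenvalues $h$ of $L(I-WS)$ are therefore real and lie in $[\mu,\mu\kappa_a]$.

Each contributes the polynomial $z^2-(1+\beta-\gamma h)z+\beta$ to (5). Its roots lie in the open unit disc when $0<\gamma h<2(1+\beta)$. Since $\mu\kappa_a\le(1+a)L$, this proves part 2.

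The roots have modulus $\sqrt\beta$ when $\gamma h\in[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. With the parameters of part 3, this interval is exactly $[\gamma\mu,\gamma\mu\kappa_a]$.

For part 1, method (5) with $\gamma=1/L$ is (2), and
$$\gamma h\in[\kappa^{-1},\,2-\kappa^{-1}]\subset[\kappa^{-1},\,(2-\kappa^{-1/2})^2].\qquad∎$$

## Appendix D. Lower Bounds for ATC Methods

### D.1 Supporting lemma

Put $\Delta=\ell-\ell_0$, and define the rational function
$$M_\lambda(z)=\frac{1+\ell\,G(z,\lambda)}{1+\ell_0\,G(z,\lambda)}=1+\frac{\lambda\Delta}{z}+O(z^{-2}).\tag{12}$$

**Lemma 1.** *Assume A.2, and let an ATC method have rate $r$ on $\mathcal Q(\mu,L)$. On $\{|z|>r\}\cup\{\infty\}$, the functions $M_1$, $M_{-a}$ and $M_1/M_{-a}$ are analytic and omit $(-\infty,0]$. Consequently, on this set,*
$$|\operatorname{Arg}M_1|<\pi,\qquad|\operatorname{Arg}M_{-a}|<\pi,\qquad|\operatorname{Arg}M_1-\operatorname{Arg}M_{-a}|<\pi.\tag{13}$$

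*Proof.* By (12), all three functions are nonconstant. Suppose one of them has a pole or a value in $(-\infty,0]$ in the region. By the open mapping theorem, it then takes finite negative values at infinitely many points of the region. Choose such a point $z$ at which, for every eigenvalue $\lambda$ of $W$, the numerator and denominator in (12) are finite and nonzero.

We construct an instance for which $I+\gamma G(z,W)H$ is singular. This is a contradiction, because $T$ is finite at $z$ and $(I+\gamma GH)(I-\gamma TH)=I$.

Suppose first that $M_\lambda(z)=-t<0$ for some $\lambda\in\{1,-a\}$. Then $1+hG(z,\lambda)=0$ for $h=(\ell+t\ell_0)/(1+t)\in(\ell_0,\ell)$, and we take $\gamma H_i=hI$.

Suppose instead that $M_1(z)/M_{-a}(z)<0$. Write $G_+=G(z,1)$ and $G_-=G(z,-a)$. Since $(1+\ell G)\overline{(1+\ell_0G)}=|1+\ell_0G|^2M$, there is $t>0$ with
$$(1+\ell G_+)\overline{(1+\ell_0G_+)}+t^2(1+\ell G_-)\overline{(1+\ell_0G_-)}=0.\tag{14}$$
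Let $g_i=(1,\,tv_i)$ and $\mathbf x=-G(z,W)\mathbf g$, so that $x_i=-(G_+,\,tG_-v_i)$. Because $\|v_i\|=1$, equation (14) says that
$$g_i-\ell_0x_i\ \perp\ g_i-\ell x_i\qquad\text{at every node } i.$$

Let $P_i$ be the orthogonal projector onto the span of $g_i-\ell_0x_i$, and set $\gamma H_i=\ell_0I+\Delta P_i$. Then $\mu I\preceq H_i\preceq LI$. Applying $P_i$ to the identity
$$\Delta\,x_i=(g_i-\ell_0x_i)-(g_i-\ell x_i)$$
gives $\gamma H_ix_i=g_i$. Thus $\mathbf x\ne0$ and $(I+\gamma G(z,W)H)\mathbf x=0$.

Finally, $\operatorname{Log}M_1-\operatorname{Log}M_{-a}$ and $\operatorname{Log}(M_1/M_{-a})$ are analytic logarithms of the same function, and both vanish at $\infty$. They are therefore equal, which gives the last bound in (13). ∎

### D.2 Proof of Theorem 3

**Integral identities.** Fix $t>r$. The functions
$$U(w)=\operatorname{Log}M_1(t/w),\qquad \tilde U(w)=\operatorname{Log}M_{-a}(t/w)$$
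are analytic on the closed unit disc, vanish at $0$, and have real Taylor coefficients. For $\omega\in[0,\pi]$, put
$$\alpha=\frac1\pi\operatorname{Im}U(e^{\mathrm i\omega}),\qquad\tilde\alpha=\frac1\pi\operatorname{Im}\tilde U(e^{\mathrm i\omega}).$$
By (13), each of $|\alpha|$, $|\tilde\alpha|$ and $|\alpha-\tilde\alpha|$ is at most $1$.

The $j$-th Taylor coefficient of $U$ is $2\int_0^\pi\alpha\sin j\omega\,d\omega$, and likewise for $\tilde U$. Substitute $D=1-2t\cos\omega+t^2$. This variable runs over $[D_0,D_0+4t]$, where $D_0=(1-t)^2$. Comparing first coefficients with (12) gives
$$\int\alpha\,dD=\Delta,\qquad\int\tilde\alpha\,dD=-a\Delta.\tag{15}$$

**Learning rate.** Subtracting the two identities gives $(1+a)\Delta\le4t$. A method that is stable for all $0\prec H_i\preceq LI$ has $r\le1$ for every $\mu$. Letting $t\downarrow1$ and $\mu\downarrow0$ gives $\gamma L\le4/(1+a)$.

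**Rate.** We may assume $r<t<1$. Since $G(z,1)$ has a pole at $z=1$, we have $M_1(1)=\kappa$. Using $\sum_{j\ge1}t^j\sin j\omega=t\sin\omega/D$, we obtain
$$\log\kappa=U(t)=\int\frac\alpha D\,dD .$$
Let $D_1=D_0+4t/(1+a)$ and $B=1/((1+a)D_1)$. By (15), $\int(a\alpha+\tilde\alpha)\,dD=0$. Subtracting $B$ times this integral gives
$$\log\kappa=\int\Big[\Big(\frac1D-\frac1{D_1}\Big)\alpha+B(\alpha-\tilde\alpha)\Big]dD.\tag{16}$$

For $D\le D_1$, the integrand is at most $1/D-1/D_1+B$.

For $D>D_1$, put $A=1/D_1-1/D>0$. We have $A\le B$, because $aD\le a(D_0+4t)\le(1+a)D_1$. The integrand equals $(B-A)(\alpha-\tilde\alpha)-A\tilde\alpha$, which is at most $B$.

Integrating these bounds in (16) gives
$$\log\kappa\le\log\frac{D_1}{D_0}-\frac{D_1-D_0}{D_1}+4tB=\log\frac{D_1}{D_0}.$$
Hence $(1+a)(\kappa-1)\le4t/(1-t)^2$, that is, $\kappa_a\le(1+t)^2/(1-t)^2$. So $t\ge r_a$, and letting $t\downarrow r$ proves the bound. Both attainment claims follow from Proposition 1. ∎

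### D.3 Proof of Proposition 2

For (7) we have $G(z,\lambda)=\lambda/N_\lambda(z)$, where
$$N_\lambda(z)=z-\lambda-\beta+\beta/z+(1-\lambda)(p-q/z).$$
Stability in the consensus direction gives $\ell<2(1+\beta)<4$. We first show that
$$a|q|\Delta^2\le900\,\delta.\tag{17}$$

Suppose $q\le0$. For identical Hessians, the two roots belonging to $\lambda=-a$ have product $\beta+(1+a)|q|$. Stability forces $|q|<\delta$, and (17) follows.

Suppose $q>0$. Choose $z=e^{\mathrm i\omega}$ with $\omega\in(0,\pi)$ and $(1+\beta)(1-\cos\omega)=(\ell+\ell_0)/2$. Then
$$M_1(z)=\frac{\Delta/2+\mathrm i\delta\sin\omega}{-\Delta/2+\mathrm i\delta\sin\omega},\qquad\text{so}\qquad\operatorname{Arg}M_1(z)\le-\pi+\frac{4\delta\sin\omega}\Delta .$$
The number $N=N_{-a}(z)$ satisfies $|N|\le11$ and $\operatorname{Im}N\ge q\sin\omega$. Since $M_{-a}(z)=(N-a\ell)/(N-a\ell_0)$, its imaginary part is positive, and
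$$\operatorname{Arg}M_{-a}(z)\ge\sin\operatorname{Arg}M_{-a}(z)=\frac{a\Delta\operatorname{Im}N}{|N-a\ell|\,|N-a\ell_0|}\ge\frac{aq\Delta\sin\omega}{225}.$$
The last inequality in (13) now gives (17).

By (9), $\Delta=(\kappa-1)\ell_0\ge(\kappa-1)\delta(1-r)/2$ and $\delta\ge1-r$. Substituting these into (17) proves the proposition. ∎

## Appendix E. Proof of Theorem 4

The argument adapts the single-node analysis of [6]. Since $\gamma/\delta<2/L$, the map $\mathbf x\mapsto W(\mathbf x-\frac\gamma\delta\nabla F(\mathbf x))$ is a contraction. Its fixed point $\mathbf x^\circ$ is the unique fixed point of (1). Define
$$\mathbf e^k=\mathbf x^k-\mathbf x^\circ,\qquad\mathbf g^k=\nabla F(\mathbf x^k)-\nabla F(\mathbf x^\circ),\qquad\mathbf w^k=\mathbf e^k-\beta\mathbf e^{k-1},$$
$$B_k=F(\mathbf x^k)-F(\mathbf x^\circ)-\langle\nabla F(\mathbf x^\circ),\mathbf e^k\rangle\ge0,\qquad V_k=\|\mathbf w^k\|^2+2\gamma\beta B_{k-1}.$$

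With gradient noise $\boldsymbol\zeta^k$, DmSGD reads $\mathbf w^{k+1}=W(\mathbf w^k-\gamma\mathbf g^k-\gamma\boldsymbol\zeta^k)$ for $k\ge1$. Convexity gives
$$\langle\mathbf w^k,\mathbf g^k\rangle=\delta\langle\mathbf e^k,\mathbf g^k\rangle+\beta\langle\mathbf e^k-\mathbf e^{k-1},\mathbf g^k\rangle\ge\delta\langle\mathbf e^k,\mathbf g^k\rangle+\beta(B_k-B_{k-1}).$$
We also have $\|W\|_2=1$, $\|\mathbf g^k\|^2\le L\langle\mathbf e^k,\mathbf g^k\rangle$ and $\langle\mathbf e^k,\mathbf g^k\rangle\ge\mu\|\mathbf e^k\|^2$. Expanding $\|\mathbf w^{k+1}\|^2$ therefore gives
$$\mathbb EV_{k+1}\le\mathbb EV_k-\gamma\mu(2\delta-\gamma L)\,\mathbb E\|\mathbf e^k\|^2+n\gamma^2\sigma^2 .$$
Summing over $k$ proves the bound. When $\sigma=0$, it gives $\sum_k\|\mathbf e^k\|^2<\infty$, so $\mathbf x^k\to\mathbf x^\circ$.

For sharpness, take two nodes with $w_{11}=w_{22}=\epsilon$. Then $a=1-2\epsilon$, and the limit (3) tends to $2(1-\beta)$ as $\epsilon\to0$. ∎
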